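# LAWS OF THE ITERATED LOGARITHM, WITH AND WITHOUT RECALL, FOR INFINITELY MANY BERNOULLI ARMS WITH A POWER-TAILED PRIOR

Claude

*Autonomous unpublished manuscript*

An unending sequence of trials is allocated among infinitely many Bernoulli arms, whose parameters are drawn independently from a known distribution $F$. We ask how slowly the number $X_n$ of failures in the first $n$ trials can be made to grow with probability one. When $F$ is uniform on $(0,1)$, the smallest attainable value of $\limsup\,(X_n-2\sqrt{n\ln\ln n})/\sqrt n$ is $0$ over all strategies and $\sqrt\pi$ over strategies that never return to an arm. This follows from two exact integral tests for nondecreasing boundaries of at most logarithmic growth. We prove the tests whenever $F$ has a power tail at 1 with a power-size relative error, as every beta distribution does. In each of the two classes, one randomized strategy respects every boundary that can be respected.

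*Key words and phrases.* Bandit problems, nonrecalling strategies, law of the iterated logarithm, integral test, growth–collapse process.

## 1. Introduction.

A decision maker has an unlimited supply of Bernoulli arms and uses one of them at each trial. Arm $i$ has success probability $p_i$. The $p_i$ are unobserved and independent with known distribution $F$, and given the $p_i$ all outcomes are independent. A *strategy* chooses each arm on the basis of earlier outcomes and, possibly, independent random numbers. New arms are taken in numerical order. A strategy is *nonrecalling* if it never returns to an arm that it has left. Let $X_n$ be the number of failures in the first $n$ trials.

Suppose for the moment that $F$ is uniform on $(0,1)$. Herschkorn, Peköz and Ross (1996) gave nonrecalling strategies for which $X_n/n\to0$ almost surely. Berry, Chen, Zame, Heath and Shepp (1997) took up the question of rate. For a known horizon $n$ they placed the least value of $EX_n$ asymptotically between $\sqrt{2n}$ and $2\sqrt n$, and they found that a nonrecalling strategy meets the same upper bound as their recalling ones. Bonald and Proutière (2013) showed that $\sqrt{2n}$ is the right value and treated priors with a power tail. Chan and Hu (2018) extended this to general rewards. For a known horizon and prior, the asymptotically optimal strategies of both papers are nonrecalling. Recall is also unnecessary under geometric discounting [Banks and Sundaram (1992)]. Strategies that do not need the horizon are given by Wang, Audibert and Munos (2008) and by Bonald and Proutière (2013).

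These rates concern expectations. A decision maker who goes on forever sees one sample path, and on that path there will be infinitely many stretches in which good arms are unusually scarce. Which curves can $X_n$ be kept under for all large $n$? Does it now help to be able to go back to an old arm?

We have not found these questions in the literature. A bound $EX_n=O(\sqrt n)$ yields $X_n=O(\sqrt n\,(\ln n)^{1+\varepsilon})$ almost surely, by Markov's inequality along powers of 2. With finitely many arms the almost sure regret can grow arbitrarily slowly [Cowan and Katehakis (2020)]. With infinitely many arms we find that there is a critical curve, and we locate it by a test like the Kolmogorov–Erdős test for random walk [Erdős (1942)]. Nonrecalling strategies obey a different test. In the uniform case the two critical curves are asymptotically $\sqrt{\pi n}$ apart, which is more than the whole optimal expected number of failures for horizon $n$.

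Several ingredients come from earlier work. The series in our first test is the one that governs minima of independent uniform variables [Barndorff-Nielsen (1961); Robbins and Siegmund (1972)]. The idealization in which an arm's parameter is revealed at its first failure appears in Bonald and Proutière (2013) and Chan and Hu (2018), and our screening of arms in two stages follows the two-target idea of the former. Drawing a parameter from its posterior goes back to Thompson (1933). The auxiliary processes of Section 3 are growth–collapse processes, whose hitting times are studied by Löpker and Stadje (2011). We prove what we need about them.

Our assumptions leave out some natural cases. The distribution $F$ is known, and its support must reach 1. The results are asymptotic, and because they involve $\ln\ln n$ they give little guidance for moderate $n$.

In Section 2 we describe the results for the uniform distribution. Section 3 introduces distributions with a power tail, for which all proofs are given. Section 4 contains the lower bounds, and Section 5 the strategies that attain them.

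## 2. Uniform distribution on (0, 1).

A *boundary* is a nondecreasing function $\psi:[1,\infty)\to[1,\infty)$ with $\psi(n)=O(\ln n)$. In the uniform case, a strategy *respects* $\psi$ on the event that $X_n\le2\sqrt{n\psi(n)}$ for all large $n$.

**THEOREM 1.** *Let $F$ be uniform on $(0,1)$.*

(a) *There is a randomized strategy that almost surely respects each boundary $\psi$ for which*
$$\sum_n\frac{\psi(n)}{n}\,e^{-\psi(n)}<\infty .$$
*If the series diverges, every strategy respects $\psi$ with probability zero.*

(b) *The same two statements hold within the class of nonrecalling strategies, with the series*
$$\sum_n\frac{\psi(n)^{\pi/8}}{n}\,e^{-\psi(n)+\sqrt{\pi\psi(n)}} .$$

(c) *Almost surely, $\limsup\,(X_n-2\sqrt{n\ln\ln n})/\sqrt n$ is at least $0$ for any strategy and at least $\sqrt\pi$ for any nonrecalling strategy. The strategies of* (a) *and* (b) *attain these values.*

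This is the case $\alpha=\beta=1$ of Theorems 2–5 and Corollary 1 below. The rest of this section is motivation only.

Imagine that one failure buys a new arm together with its failure probability $q$. After $x$ failures in $t$ trials, the quantity to be kept small is $x^2/4t$. An arm lowers it only if $q=ux/2t$ with $u<1$, and can then multiply it by $u(2-u)=1-(1-u)^2$ and by nothing smaller. The search for the next such arm raises $x^2/4t$ by a standard exponential amount, and the value of $u$ found is uniform. So the natural nonrecalling rule keeps an arm as long as its failure probability is less than half the failure proportion to date. The multiplier is flat at $u=1$, so barely acceptable arms are almost useless. This is the source of the term $\sqrt{\pi\psi}$.

With recall one can search before it becomes necessary, keeping the best arm in reserve. In effect this replaces the multiplier $u(2-u)$ by $u$.

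## 3. Distributions with a power tail.

Let $q_i=1-p_i$ have distribution function $G$. From now on we assume that, for some $\alpha,\beta,\kappa>0$,
$$G(z)=\alpha z^\beta\bigl(1+O(z^\kappa)\bigr)\qquad\text{as }z\downarrow0. \tag{1}$$
This holds when $F$ is a beta distribution or is uniform on an interval $(a,1)$. Put
$$\gamma=\frac{\beta}{\beta+1},\qquad \nu=\frac{\pi\gamma}{4}+\frac{1-2\gamma}{3}.$$

Define the *score* of a state $(x,t)$ by
$$\Phi(x,t)=\max_{q\ge0}\ \alpha q^\beta(x-qt)=\frac{\alpha\gamma^\beta}{\beta+1}\,\frac{x^{\beta+1}}{t^\beta}, \tag{2}$$
and let $Y_n=\Phi(X_n,n)$. A strategy *respects* $\psi$ on the event that $Y_n\le\psi(n)$ for all large $n$. For uniform $F$ we have $\Phi=x^2/4t$, so this agrees with Section 2. The two series are
$$I_1(\psi)=\sum_n\frac{\psi(n)}{n}e^{-\psi(n)},\qquad I_2(\psi)=\sum_n\frac{\psi(n)^{\nu}}{n}e^{-\psi(n)+\sqrt{2\pi\gamma\psi(n)}} .$$

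The maximum in (2) is attained at $\theta=\gamma x/t$, and
$$\partial\Phi/\partial x=\alpha\theta^\beta=(\beta+1)\Phi/x. \tag{3}$$
Let $g(u)=u(\beta+1-\beta u^{1/\beta})$ for $0\le u\le1$, and $g(u)=1$ for $u>1$. On $[0,1]$ we have $g'(u)=(\beta+1)(1-u^{1/\beta})$, so $g$ increases from 0 to 1. For $q\le\theta$,
$$\alpha q^\beta(x-qt)=g\bigl((q/\theta)^\beta\bigr)\,\Phi(x,t). \tag{4}$$
Along the line $(x+qd,\,t+d)$, $d\ge0$, the left side of (4) is constant, $t(q-\theta)$ increases, and the derivative of $\Phi$ has the sign of $q-\theta$. Hence the score falls until $\theta$ has come down to $q$, and rises afterwards. For every $q>0$,
$$\min_{d\ge0}\Phi(x+qd,t+d)=g\bigl((q/\theta)^\beta\bigr)\,\Phi(x,t). \tag{5}$$

The letters $c,C,\delta$ denote positive nonrandom constants that may change from line to line. In almost sure statements the constant implied by $O(\cdot)$ may be random. We write $\asymp$ when a ratio is bounded away from $0$ and $\infty$. We use the martingale strong law in the following form [Hall and Heyde (1980), Theorem 2.18]: a square integrable martingale $M_n$ with predictable quadratic variation $\langle M\rangle_n$ satisfies
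$$M_n=O\bigl(1+\langle M\rangle_n^{0.6}\bigr)\quad\text{almost surely.} \tag{6}$$

Let $\Pi$ be a Poisson process of unit intensity on $(0,\infty)^2$, and put $f_1(u)=u$ and $f_2(u)=g(u)$. For $r=1,2$, let $Z_r(a)$, $a\ge0$, start from any nonnegative value, increase at unit speed, and be multiplied by $f_r(u)$ at each point $(a,u)\in\Pi$ with $u<1$. With $b_j=\int_0^1f_r(u)^j\,du$, define
$$h_r(y)=\sum_{k\ge1}c_k\frac{y^k}{k!},\qquad c_k=\prod_{j=1}^{k-1}(1-b_j).$$

**LEMMA 1.** *For $y\ge1$, $\ h_1(y)\asymp e^y/y$ and $h_2(y)\asymp y^{-\nu}e^{y-\sqrt{2\pi\gamma y}}$.*

**PROOF.** For $r=1$ we have $c_k=1/k$. For $r=2$, substitute $u=e^{-\beta z}$ and put $\sigma=\beta(\beta+1)$. Then
$$\ln g(e^{-\beta z})=-\frac{\sigma}{2}z^2+\frac{\sigma(2\beta+1)}{6}z^3+O(z^4),$$
and Laplace's method gives
$$\begin{aligned}b_j&=\beta\int_0^\infty e^{-j\sigma z^2/2}\Bigl(1-\beta z+\frac{j\sigma(2\beta+1)}{6}z^3\Bigr)dz+O(j^{-3/2})\\&=\sqrt{\frac{\pi\gamma}{2j}}+\frac{1-2\gamma}{3j}+O(j^{-3/2}).\end{aligned}$$
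Summing $\ln(1-b_j)=-b_j-b_j^2/2+O(j^{-3/2})$, we get $c_k\asymp k^{-\nu}e^{-\sqrt{2\pi\gamma k}}$.

Now $h_r(y)=e^yE(c_N;N\ge1)$, where $N$ is Poisson with mean $y$. For $N,y\ge1$,
$$\tfrac12|\ln N-\ln y|\le|\sqrt N-\sqrt y|\le|N-y|/\sqrt y .$$
Every exponential moment of $|N-y|/\sqrt y$ is bounded uniformly in $y\ge1$, which gives the upper estimates. The event $\{N\ge1,\ |N-y|\le2\sqrt y\}$ has probability at least $3/4-1/e$, which gives the lower estimates. □

**LEMMA 2.** *Let $\psi$ be a boundary, $c>0$ and $d$ real. The event that $Z_r(a)\le\psi(e^{ca})+d$ for all large $a$ has probability $1$ if $I_r(\psi)<\infty$, and probability $0$ otherwise.*

**PROOF.** Drop the subscript $r$. The generator $L$ of $Z$ satisfies
$$Ly^k=ky^{k-1}-(1-b_k)y^k. \tag{7}$$
Hence $Lh=1$, and $Ly\le-1$ for $y\ge y_*=2/(1-b_1)$. By optional stopping, the mean time to fall below $y_*$ is at most the starting value, and the mean time to climb back to $y_*$ is at most $h(y_*)$. So the successive arrivals at $y_*$ from below cut the path into independent, identically distributed cycles, whose length $\tau$ has finite mean.

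Start a cycle at time 0 and let $\tau_y$ be the hitting time of $y>y_*$. There are no upward jumps, so optional stopping gives
$$\bigl(h(y)-h(y_*)\bigr)P(\tau_y<\tau)=E\min(\tau,\tau_y)\to E\tau\qquad(y\to\infty).$$
Thus a cycle exceeds $y$ with probability asymptotic to $E\tau/h(y)$. In particular $Z$ is unbounded, which settles the case of bounded $\psi$.

Suppose $\psi\to\infty$. For large $i$ the $i$th cycle lies between times $iE\tau/2$ and $2iE\tau$. By monotonicity and Lemma 1, for each $c'>0$ the series $\sum_i1/h(\psi(e^{c'i})+d)$, taken over large $i$, converges exactly when $I_r(\psi)$ does. The two Borel–Cantelli lemmas finish the proof. □

## 4. Lower bounds.

Fix a strategy and a boundary $\psi$, and let $\mathcal E$ be the event that the strategy respects $\psi$. A strategy may leave an arm before it fails, so we cannot simply charge one failure to each arm. We use the following accounting instead.

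Let $R_i$ be the number of successes that Arm $i$ would give before its first failure, and let $v(s)=1/P(R_i\ge s)=1/E(1-q_i)^s$. By (1), $v(s)\asymp(1+s)^\beta$. Put
$$m_j=\lceil j^{1/\beta}\rceil,\qquad w_j=v(m_j)\asymp j,\qquad k_j=w_1+\dots+w_j\asymp j^2 .$$
Every arm is initially *open*. An open arm that fails becomes a *reject*. If there are $j-1$ candidates so far and an open arm gives its $m_j$th success, it becomes *candidate* $j$. Rejects and candidates are *settled*, and the strategy remains free to use them. Let $J_n$ be the number of candidates after $n$ trials. An open arm then has fewer than $m_{J_n+1}$ successes. Let $n_j$ be the trial at which candidate $j$ is named, $Q_j$ its failure probability, and $\mu_j=\min(Q_1,\dots,Q_j)$.

We use the filtration generated by the strategy's random numbers, the outcomes, and the parameters of the settled arms. Given this information, the parameter of an open arm with $s$ successes has law $v(s)(1-q)^sG(dq)$, and the arm's next trial succeeds with probability $v(s)/v(s+1)$.

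Among the first $n$ trials, consider those made on arms already settled. Let $t(n)-1$ be their number and $\Lambda_n$ the sum of their failure probabilities. Put $x(n)=k_{J_n}+\Lambda_n$.

**LEMMA 3.** *Almost surely on $\mathcal E$, the following hold for all large $n$.*

(a) $\Phi(x(n),t(n))\le Y_n+o(1)$.

(b) *Every arm that is a reject at time $n$ has failure probability greater than both $x(n)/t(n)$ and $\mu_{J_n}$.*

(c) $J_n\ge n^{\gamma/4}$.

**PROOF.** Write $K=n^\gamma$, so that $n=K^{1+1/\beta}$. On $\mathcal E$ we have $X_n\le K^{1+o(1)}$. The first outcomes of the arms are independent and fail with a fixed positive probability. So the number of arms tried is $N_n=O(X_n+1)\le K^{1+o(1)}$.

The variables $v(R_i+1)$ are independent and identically distributed with tail $O(1/y)$, so they have all moments of order less than 1. By the Marcinkiewicz–Zygmund strong law,
$$S_n:=\sum_{i\le N_n}v(R_i+1)\le K^{1+o(1)} .$$
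Since $k_{J_n}\le S_n$, we get $J_n\le K^{1/2+o(1)}$. The number of trials on open arms is at most $N_nm_{J_n+1}\le K^{1+1/(2\beta)+o(1)}$. Therefore $t(n)=n(1+O(n^{-\delta}))$.

Give an arm the value $v(s)-1$ if it is open with $s$ successes, $w_j-1$ if it is candidate $j$, and $-1$ if it is a reject. The total value $M_n$ is a martingale. A trial on an open arm with $s$ successes has conditional variance $v(s)(v(s+1)-v(s))$. Summing arm by arm,
$$\langle M\rangle_n\le w_{J_n+1}S_n\le K^{3/2+o(1)} .$$
By (6), the number of rejects is at least $k_{J_n}-J_n-M_n\ge k_{J_n}-K^{0.9+o(1)}$. Each reject accounts for one failure on an open arm. Also by (6), the failures on settled arms number $\Lambda_n+O(1+\Lambda_n^{0.6})$. It follows that $x(n)\le X_n+K^{0.9+o(1)}$. Together with the estimate of $t(n)$, this proves (a). It also gives $x(n)/t(n)\le K^{-1/\beta+o(1)}$.

For $\varepsilon>0$, the probability that some $i\le K^{1+\varepsilon}$ has both $R_i<K^{1/(2\beta)+\varepsilon}$ and $q_i\le K^{-1/\beta+\varepsilon}$ is at most
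$$CK^{1+\varepsilon}\cdot K^{-1+\beta\varepsilon}\cdot K^{-1/\beta+\varepsilon}K^{1/(2\beta)+\varepsilon}=CK^{-1/(2\beta)+(3+\beta)\varepsilon}.$$
For small $\varepsilon$ this is summable as $K$ runs through the powers of 2. A reject at time $n$ has $i\le N_n$ and $R_i<m_{J_n+1}$. So for large $n$ every reject has $q_i\ge K^{-1/\beta+\varepsilon/2}$.

On the other hand, some settled arm has failure probability at most $\Lambda_n/(t(n)-1)\le K^{-1/\beta+o(1)}$. That arm must be a candidate, so $\mu_{J_n}\le K^{-1/\beta+o(1)}$. This proves (b).

Finally, the probability that candidate $j$ exists and has $Q_j\le j^{-3/\beta}$ is at most $w_jG(j^{-3/\beta})=O(j^{-2})$. Hence $1/\mu_j=O(j^{3/\beta})$, and $J_n\ge K^{1/3-o(1)}$. □

Write $x_j=x(n_j)$, $t_j=t(n_j)$ and $y_j=\Phi(x_j,t_j)$. By Lemma 3, almost surely on $\mathcal E$ there are infinitely many candidates, and
$$y_j\le\psi(j^{4/\gamma})+o(1)=O(\ln j). \tag{8}$$

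The next lemma compares the candidates with a Poisson process.

**LEMMA 4.** *There are constants $c,C>0$ and $0<\eta<1$ such that the following holds with $w_j'=w_j(1+Cj^{-\eta})$ and $z_j=cj^{-3/2}$. Let $\lambda_j>0$ be determined by the information available when candidate $j$ is named, $Q_j$ excluded. Put $\Delta_j=w_j'\lambda_j$ and $A_j=\Delta_1+\dots+\Delta_j$. On an enlarged probability space there is a unit Poisson process $\Pi$ such that, for every candidate $j$,*
$$\alpha Q_j^\beta\ge\min(\lambda_ju_j,\,z_j),$$
*where $u_j$ is the height of the lowest point of $\Pi$ over $(A_{j-1},A_j]$.*

**PROOF.** Given the stated information, $Q_j$ has law $w_j(1-q)^{m_j}G(dq)$. By (1), the conditional probability $P$ that $\alpha Q_j^\beta\le z$ is at most $w_jz(1+O(z^{\kappa/\beta}))$. If $c$ is small and $z\le z_j$, then $P\le1/2$ and $P=O(j^{-1/2})$. So $-\ln(1-P)\le P(1+P)\le w_j'z$ for suitable $C$ and $\eta$.

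Thus $\alpha Q_j^\beta$ stochastically dominates $\min(\xi_j,z_j)$, where $\xi_j$ is exponential with rate $w_j'$. Using extra randomness hidden from the strategy, realize this domination pointwise. Then generate a unit Poisson process in a strip of width $\Delta_j$, conditioned to have its lowest point at height $\xi_j/\lambda_j$. That height is exponential with rate $\Delta_j$, so given the past the strip carries an unconditioned unit Poisson process.

Place the strips side by side and fill any remaining space independently. The result is a unit Poisson process. Indeed, the same joint law arises if we uncover a given Poisson process strip by strip and generate the rest of the experiment from its conditional laws as we go. □

**THEOREM 2.** *Assume* (1). *If $\psi$ is a boundary with $I_1(\psi)=\infty$, then every strategy has $Y_n>\psi(n)$ infinitely often, almost surely.*

**PROOF.** Take $\lambda_j=1$ in Lemma 4, and let $m(s)$ be the height of the lowest point of $\Pi$ over $(0,s]$. Work on $\mathcal E$, with $j$ large. By Lemma 3(b), $x_j\ge k_j+(t_j-1)\mu_j$. Taking $q=\mu_j$ in (2) gives
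$$y_j\ge(k_j-1)\,\alpha\mu_j^\beta\ge(k_j-1)\min\bigl(m(A_j),z_j\bigr).$$
Since $k_jz_j\asymp j^{1/2}$, (8) shows that the minimum is $m(A_j)$. Also $A_{j+1}=(k_j-1)(1+O(j^{-\eta}))$ and $A_j\ge j$. So for $A_j\le s\le A_{j+1}$,
$$s\,m(s)\le y_j+o(1)\le\psi(s^{4/\gamma})+1 .$$

Use the clock $a=\int_1^sm(s')\,ds'$. In this clock $s\,m(s)$ increases at unit speed, new records of $m$ occur at unit rate, and each record multiplies $m$ by an independent uniform variable. So $s\,m(s)$ is a copy of $Z_1(a)$. By the strong law, $-\ln m(s)\sim a$. Since $Z_1(a)\le Z_1(0)+a$, it follows that $\ln s\le2a$ eventually. Hence on $\mathcal E$ we have $Z_1(a)\le\psi(e^{8a/\gamma})+1$ for all large $a$. By Lemma 2, $P(\mathcal E)=0$. □

**THEOREM 3.** *Assume* (1). *If $\psi$ is a boundary with $I_2(\psi)=\infty$, then every nonrecalling strategy has $Y_n>\psi(n)$ infinitely often, almost surely.*

**PROOF.** Put $\theta_j=\gamma x_j/t_j$ and take $\lambda_j=\alpha\theta_j^\beta$ in Lemma 4. Let $Z=Z_2$ be driven by the resulting $\Pi$. Work on $\mathcal E$, with $j$ large. By (3), (8) and $x_j\ge k_j$,
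$$\lambda_j=O(j^{-2}\ln j),\qquad\Delta_j=O(j^{-1}\ln j). \tag{9}$$
In particular $z_j/\lambda_j\to\infty$, and so
$$(Q_j/\theta_j)^\beta\ge\min(u_j,\gamma^{-\beta}). \tag{10}$$

Because the strategy is nonrecalling, its trials on settled arms between $n_j$ and $n_{j+1}$ consist of a block on candidate $j$, possibly empty, followed by trials on rejects. By (5) and (10), the block leaves a score of at least $g(u_j)y_j$. By Lemma 3(b), the trials on rejects do not lower the score. At time $n_{j+1}$, $x$ increases by $w_{j+1}$. By (3) and convexity, this adds at least $w_{j+1}\lambda_{j+1}(1-w_{j+1}/x_{j+1})^\beta$ to the score. Hence
$$y_{j+1}\ge g(u_j)y_j+\Delta_{j+1}-\varepsilon_j,\qquad 0\le\varepsilon_j=O(j^{-1-\eta}\ln j).$$

From the definition of $Z$ we have $Z(A_j)\le g(u_j)Z(A_{j-1})+\Delta_j$. Therefore $d_j=Z(A_{j-1})+\Delta_j-y_j$ satisfies
$$d_{j+1}\le g(u_j)d_j+(1-g(u_j))\Delta_j+\varepsilon_j\le\max(d_j,\Delta_j)+\varepsilon_j .$$
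The $\Delta_j$ are bounded and the $\varepsilon_j$ are summable, so the $d_j$ are bounded above. Thus
$$Z(a)\le y_j+O(1)\qquad\text{for }A_{j-1}\le a\le A_j. \tag{11}$$

It remains to compare $j$ with $A_{j-1}$. The block on candidate $j$ leaves $x/t$ at least $\min(x_j/t_j,Q_j)$, and nothing else up to time $n_{j+1}$ lowers it. By (10), $\lambda_{j+1}/\lambda_j\ge\min(\gamma^\beta u_j,1)$. Consequently
$$-\ln\lambda_j\le O(1)+\sum_{(a,u)\in\Pi,\ a\le A_{j-1}}\ln^+\frac1{\gamma^\beta u}\le O(1)+3A_{j-1}.$$
The last step is the strong law, since the sum has mean $\gamma^{-\beta}<e$ per unit length. With (9), this gives $\ln j\le2A_{j-1}$ for large $j$.

So the strips exhaust the half-line. By (8) and (11), on $\mathcal E$ there is an integer $d$ such that $Z(a)\le\psi(e^{8a/\gamma})+d$ for all large $a$. For each $d$ this event has probability zero, by Lemma 2. □

## 5. Strategies that attain the bounds.

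Both strategies examine a new arm in the same way. To *screen* Arm $i$, use it until it fails. The arm *passes* if that failure was preceded by at least $i^{1/(2\beta)}$ successes. In that case continue until $r_i=\lceil i^{1/4}\rceil$ further failures have occurred, and let $L_i$ be the number of further trials.

Write $q_i=G^{-1}(V_i)$, with the $V_i$ independent and uniform on $(0,1)$. After screening, draw $V_i'$ from the conditional law of $V_i$ given the screening data, and give the arm the *label* $\hat q_i=(V_i'/\alpha)^{1/\beta}$. The $V_i'$ are then independent and exactly uniform. In particular, $1/V_i'=O(i^2)$ almost surely.

**LEMMA 5.** *There are $\varepsilon,\delta>0$ such that the following hold almost surely.*

(a) *Screening Arms $1,\dots,i$ produces $i+O(i^{0.8})$ failures.*

(b) *For the indices $i$ with $V_i'\le i^{-1+\varepsilon}$, we have $q_i=\hat q_i(1+O(i^{-\delta}))$.*

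**PROOF.** Arm $i$ passes with probability $O(i^{-1/2})$, so its failures after the first have mean $O(i^{-1/4})$. Their sum with weights $i^{-0.8}$ is almost surely finite, which gives (a).

Given $q_i$ and that the arm passes, $q_iL_i$ is a sum of $r_i$ independent variables with mean 1 and exponential tails, uniformly in $q_i$. By Bernstein's inequality, $|q_iL_i/r_i-1|>i^{-1/10}$ has conditional probability at most $2\exp(-ci^{1/20})$. Next, the probability that $V_i\le i^{-1+\varepsilon}$ and the arm does not pass is at most
$$Ci^{-1+\varepsilon}\,i^{(-1+\varepsilon)/\beta}\,i^{1/(2\beta)},$$
which is summable for $\varepsilon<1/(2\beta+2)$. So for all large $i$, if $V_i\le i^{-1+\varepsilon}$ then the arm passes, and if the arm passes then $|G^{-1}(V_i)L_i/r_i-1|\le i^{-1/10}$.

The data and $V_i'$ have the same joint law as the data and $V_i$. So both statements also hold with $V_i'$ in place of $V_i$. For large $i$ with $V_i'\le i^{-1+\varepsilon}$, it follows that $q_i=G^{-1}(V_i')(1+O(i^{-1/10}))$. Now (1) gives (b). □

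Assign Arm $i$ the *position* $s_i$, where the differences $s_i-s_{i-1}$ are independent standard exponential variables generated by the strategy and $s_0=0$. The pairs $(s_i,\hat q_i)$ form a Poisson process. We add independent dummy points with labels above $\alpha^{-1/\beta}$, so that for every $q>0$ the labels below $q$ occur at rate $\alpha q^\beta$.

A *plan* moves a nominal state $(x,t)$ by two operations. *Searching* advances the position $s$ and adds the distance covered to $x$. *Running* an already encountered label $\hat q$ for a duration $d$ adds $(\hat qd,d)$ to $(x,t)$. Decisions depend only on the points encountered. *Stage* $i$ is the part of the plan with $s_i\le s<s_{i+1}$.

A plan defines a strategy as follows. Screen Arm $i$ and compute the total duration $d$ of running in stage $i$. Make $\lceil d\rceil$ *production* trials with the arm whose label is run in that stage, or with Arm $i$ if a dummy label is run. Then screen Arm $i+1$. In both plans below every stage has finite duration, and at most one label of a real arm is run in it.

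**LEMMA 6.** *Suppose that, almost surely, such a plan has $t\to\infty$ and $\Phi(x,t)=O(\ln t)$, and runs only labels $\hat q\le\theta=\gamma x/t$. If almost surely $\Phi(x,t)\le\psi(t)-1$ for all large $t$, then the corresponding strategy respects $\psi$ almost surely.*

**PROOF.** Write $K=t^\gamma$. Then $x\le K^{1+o(1)}$. Since $s_i=i+O(i^{0.8})$ and $s_i\le x$, the stage number satisfies $i\le K^{1+o(1)}$. A label being run is at most $K^{-1/\beta+o(1)}$. For large $t$ it therefore belongs to a real arm $I\le i$, and $V_I'\le K^{-1+o(1)}\le I^{-1+\varepsilon}$. Because $1/V_I'=O(I^2)$, we also have $I\ge K^{1/2-o(1)}$. Lemma 5(b) gives $q_I=\hat q_I(1+O(t^{-\delta}))$.

Associate a nominal state $(x,t)$ with trial $n$. For a screening trial of Arm $i$, take the state on arrival at $s_i$. For the $l$th production trial of stage $i$, take the state after a duration $l-1$ of running in that stage. The production trials so far number at least $t-O(1)$, and the screening trials at least $i$. So $n\ge t$ for large $n$.

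Compare the sum of the failure probabilities of the production trials with the nominal running cost $\int\hat q\,dt$. Since $\hat q\le t^{\gamma-1+o(1)}$, replacing labels by true parameters adds $O(t^{\gamma-\delta})$. Rounding adds at most one trial in each stage $i'\le i$, with failure probability at most $(i')^{-1/\beta+o(1)}$. These add $O(i^{1-\delta})$ in all.

Apply (6) to the production trials, conditionally on all the $q_i$, and apply Lemma 5(a) to the screening trials. We obtain $X_n\le x+O(t^{\gamma-\delta})$. So for large $n$,
$$Y_n\le\Phi(X_n,t)\le\Phi(x,t)+o(1)\le\psi(t)\le\psi(n).\qquad\square$$

The *proportion plan* starts at $(1,1)$ and searches until it meets a label $\hat q<\theta$. It runs that label until $\theta$ has fallen to $\hat q$, and then resumes the search. The resulting *proportion strategy* makes the production trials of stage $i$ with Arm $i$, so it is nonrecalling.

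**THEOREM 4.** *Assume* (1). *The proportion strategy almost surely respects each boundary $\psi$ with $I_2(\psi)<\infty$.*

**PROOF.** Use the clock $a=\int\alpha\theta^\beta\,ds$. By (3), the score increases at unit speed while the plan searches. Acceptable labels arrive at unit rate, and their values $u=(\hat q/\theta)^\beta$ are independent and uniform. By (5), each run lowers the score monotonically to $g(u)$ times its previous value. So the score is a copy of $Z_2$.

A run keeps $x-\hat qt$ fixed. It follows that it multiplies $t$ by $(u^{-1/\beta}-\gamma)/(1-\gamma)\ge u^{-1/\beta}$. By the strong law, $\ln t\ge ca$ for large $a$. Hence $\Phi\le Z_2(0)+a=O(\ln t)$. By Lemma 2, eventually $\Phi\le\psi(e^{ca})-1\le\psi(t)-1$. Lemma 6 applies. □

Let $\ell(t)=\ln\ln t$. The *budget plan* holds the smallest label $\hat q$ seen so far, beginning with a dummy label $\alpha^{-1/\beta}$. It runs this label as long as both $\Phi(x,t)>\ell(t)$ and $\hat q<\theta$, and otherwise it searches. Thus it spends any room below the curve $\Phi=\ell(t)$ on searching, however good its present arm is.

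To make this precise, put $\zeta=x-\hat qt$. Running leaves $\zeta$ unchanged, searching raises it at unit speed, and a new record $\hat q'<\hat q$ raises it by $(\hat q-\hat q')t$. Let $T(\zeta,\hat q)$ be the least $t\ge3$ at which
$$\Phi(\zeta+\hat qt,\,t)\le\ell(t)\qquad\text{or}\qquad\hat qt\ge\beta\zeta .$$
The second condition says that $\hat q\ge\theta$. Start at $t=3$, with $\zeta$ so large that $T>3$. The plan keeps $t=T(\zeta,\hat q)$, running its label across any jump of $T$.

This is possible because $T$ never decreases. It is nondecreasing in $\zeta$. At a record, the new line $t'\mapsto\zeta+\hat qt'$ lies above the old one for $t'<t$, while $\hat q$ falls and $\zeta$ rises, so neither condition becomes true at an earlier time. We call the resulting strategy the *budget strategy*.

**THEOREM 5.** *Assume* (1). *The budget strategy almost surely respects each boundary $\psi$ with $I_1(\psi)<\infty$.*

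**PROOF.** Let $W=\alpha\hat q^\beta\zeta$. By (2), $W\le\Phi$, with equality when $\hat q=\theta$. At $t=T$, continuity gives $\Phi\ge\ell(t)$ and $\hat q\le\theta$, with equality in at least one of them. Hence
$$\hat q\le\theta,\qquad\Phi=\max(W,\ell(t)). \tag{12}$$
The same holds at limits of such states, and so on arrival at a record. While the plan crosses a jump of $T$, we have $\hat q\le\theta$ and the score falls.

Use the clock $a=\int\alpha\hat q^\beta\,ds$. Then $W$ increases at unit speed, records arrive at unit rate, and each record multiplies $\hat q^\beta$ by an independent uniform variable $U$. Let $u=(\hat q/\theta)^\beta$ just before a record. By (4), $W=g(u)\Phi$, and the record multiplies $W$ by
$$\frac{g(uU)}{g(u)}=U\,\frac{\beta+1-\beta(uU)^{1/\beta}}{\beta+1-\beta u^{1/\beta}} . \tag{13}$$
This is increasing in $u$, and so is at most $g(U)$. Therefore $W$ is dominated by a copy of $Z_2$. By (7) with $k=2$,
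$$\sup_aE\,W(a)^2<\infty. \tag{14}$$

By the strong law $\ln(1/\hat q^\beta)\sim a$, while $1/\hat q^\beta=O(s^2)$. So $x\ge s\ge e^{(1/2-o(1))a}$. Since $\Phi\le W(0)+a+\ell(t)$, formula (2) forces
$$\ln t\ge a/3\qquad\text{for all large }a. \tag{15}$$
In particular $\Phi=O(\ln t)$.

Now fix a large number $y$. For $w\ge0$, define $u(w)\in[0,1]$ by $g(u(w))=\min(w/y,1)$. Once $\ell(t)\ge y$, (12) gives $u\le u(W)$. By (13), a record then takes $W$ from $w$ to a value at most
$$\Gamma(w,U)=\max(w,y)\,g\bigl(u(w)U\bigr).$$
We construct a continuous increasing function $H=H_y$ such that, with $H'$ the right derivative,
$$H'(w)+EH(\Gamma(w,U))-H(w)\le\beta+1 . \tag{16}$$

On $[0,y]$, put
$$H(w)=\int_0^w\frac{e^r-1}{y\,u(r)}\,dr .$$
Since $u\le g(u)\le(\beta+1)u$ on $[0,1]$, we have $r/(\beta+1)\le y\,u(r)\le r$. Also $h_1(w)=\int_0^w(e^r-1)r^{-1}dr$. So $h_1\le H\le(\beta+1)h_1$ on $[0,y]$. For $0<r\le w<y$ we have $P(\Gamma(w,U)<r)=u(r)/u(w)$, and therefore
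$$H(w)-EH(\Gamma(w,U))=\int_0^wH'(r)\frac{u(r)}{u(w)}\,dr=\frac{e^w-1-w}{y\,u(w)} .$$
The left side of (16) thus equals $w/(y\,u(w))\le\beta+1$.

For $w\ge y$, put
$$H(w)=H(y)\exp\bigl\{(1-B/\sqrt y)(w-y)\bigr\},$$
where $B$ is a constant to be chosen and $y\ge4B^2$. Comparing power series shows that $h_1'\ge h_1/2$. It follows that $H(r)\le(\beta+1)H(w)e^{-(w-r)/2}$ whenever $r\le w$ and $w\ge y$. Since $1-g(U)\ge c(1-U)^2$,
$$EH(wg(U))\le(\beta+1)H(w)\,Ee^{-cw(1-U)^2/2}\le BH(w)/\sqrt y$$
for a suitable $B$ depending only on $\beta$. So the left side of (16) is at most 0 for $w\ge y$.

By Lemma 1, $H\ge c\,h_1$ on $[0,y+\sqrt y]$, with $c$ independent of $y$. Hence for every $w>0$,
$$\frac1{H(w)}\le\frac{C}{h_1(w)}+\frac{C}{h_1(y+\sqrt y)} . \tag{17}$$

For large $j$, consider the block $e^j\le a\le e^{j+1}$ and take $y=j-2$. Let $\mathcal A_j$ be the event that $\ell(t)\ge y$ and $W\le y$ at the start of the block. By (15), and by (14) with Chebyshev's inequality, almost surely $\mathcal A_j$ occurs for all large $j$. On $\mathcal A_j$, (16) shows that
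$$H(W(a))+(\beta+1)(e^{j+1}-a)$$
is a nonnegative supermartingale over the block, with initial value at most $Ce^j$. Put $\psi_j=\psi(\exp(e^j/3))-1$. The maximal inequality and (17) give
$$P\Bigl(\mathcal A_j,\ \sup_{e^j\le a\le e^{j+1}}W(a)>\psi_j\Bigr)\le\frac{Ce^j}{h_1(\psi_j)}+Cj\,e^{-\sqrt{j-2}} .$$
By Lemma 1, $I_1(\psi)<\infty$ means that $\int_0^\infty da/h_1(\psi(e^a))<\infty$. By Cauchy condensation, the right side above is therefore summable in $j$. With (15), we conclude that $W\le\psi(t)-1$ eventually.

The same integral bounds $(\ln t)/h_1(\psi(t))$. So $\psi(t)-\ell(t)\ge\ln\psi(t)-C\to\infty$. By (12), $\Phi\le\psi(t)-1$ for all large $t$, and Lemma 6 applies. □

Neither strategy depends on $\psi$. Theorems 2–5 together give the following corollary.

**COROLLARY 1.** *Assume* (1), *and put $c_0=\bigl((\beta+1)/(\alpha\gamma^\beta)\bigr)^{1-\gamma}$. Almost surely,*
$$\limsup_{n\to\infty}\frac{X_n-c_0\,n^\gamma(\ln\ln n)^{1-\gamma}}{n^\gamma(\ln\ln n)^{1/2-\gamma}}$$
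*is at least $0$ for any strategy and at least $c_0(1-\gamma)\sqrt{2\pi\gamma}$ for any nonrecalling strategy. The budget strategy attains the first value and the proportion strategy attains the second.*

**PROOF.** For real $b$, take a boundary equal to $\ell(n)+b\sqrt{\ell(n)}$ for large $n$. Then $I_1$ converges for $b>0$ and diverges for $b<0$. Likewise $I_2$ converges for $b>\sqrt{2\pi\gamma}$ and diverges for $b<\sqrt{2\pi\gamma}$. By Theorems 2–5, the least values of $\limsup\,(Y_n-\ell(n))/\sqrt{\ell(n)}$ in the two classes are $0$ and $\sqrt{2\pi\gamma}$, and the two strategies attain them. Now substitute in $X_n=c_0n^\gamma Y_n^{1-\gamma}$. □

**REMARK.** Our strategies use random numbers only to make the labels form an exact Poisson process. We expect that deterministic strategies satisfy the same tests, but we have not proved this.

## REFERENCES

BANKS, J. S. and SUNDARAM, R. K. (1992). Denumerable-armed bandits. *Econometrica* **60** 1071–1096.

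BARNDORFF-NIELSEN, O. (1961). On the rate of growth of the partial maxima of a sequence of independent identically distributed random variables. *Math. Scand.* **9** 383–394.

BERRY, D. A., CHEN, R. W., ZAME, A., HEATH, D. C. and SHEPP, L. A. (1997). Bandit problems with infinitely many arms. *Ann. Statist.* **25** 2103–2116.

BONALD, T. and PROUTIÈRE, A. (2013). Two-target algorithms for infinite-armed bandits with Bernoulli rewards. In *Advances in Neural Information Processing Systems* **26**.

CHAN, H. P. and HU, S. (2018). Infinite arms bandit: optimality via confidence bounds. arXiv:1805.11793.

COWAN, W. and KATEHAKIS, M. N. (2020). Exploration–exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. *Probab. Engrg. Inform. Sci.* **34** 406–428.

ERDŐS, P. (1942). On the law of the iterated logarithm. *Ann. of Math.* **43** 419–436.

HALL, P. and HEYDE, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

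HERSCHKORN, S. J., PEKÖZ, E. and ROSS, S. M. (1996). Policies without memory for the infinite-armed Bernoulli bandit under the average-reward criterion. *Probab. Engrg. Inform. Sci.* **10** 21–28.

LÖPKER, A. and STADJE, W. (2011). Hitting times and the running maximum of Markovian growth-collapse processes. *J. Appl. Probab.* **48** 295–312.

ROBBINS, H. and SIEGMUND, D. (1972). On the law of the iterated logarithm for maxima and minima. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **3** 51–70.

THOMPSON, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* **25** 285–294.

WANG, Y., AUDIBERT, J.-Y. and MUNOS, R. (2008). Algorithms for infinitely many-armed bandits. In *Advances in Neural Information Processing Systems* **21**.
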